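\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\veps}{\varepsilon}
\newcommand{\capsum}{\textsc{Capacitated $k$-sumRadii}}

\begin{document}

\title{A Short Proof of FPT Approximation for Capacitated Sum of Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of dividing $n$ points of a metric space into $k$ clusters, under hard non-uniform capacities, so as to minimize the sum or any $L_p$ norm of the cluster radii. Jaiswal, Kumar and Yadav gave a randomized $(4+\sqrt{13}+\veps)$-approximation with running time $2^{O(k^3+k\log(k/\veps))}\poly(n)$. We derive this theorem from two short lemmas. The algorithm is deterministic and faster, and it attains the better ratio $3+2\sqrt2+\veps$ of Filtser and Gadekar, on whose ideas it builds. The simplification comes from pruning candidate centers, and never the points to be served. One branching rule then selects all the centers, and one permutation of the points proves feasibility. We also shorten the proof of the $(3+\veps)$-approximation for uniform capacities and of its $L_p$ version.
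\end{abstract}

\section{Introduction}

In center-based clustering, we choose $k$ centers in a metric space and assign every point to one of them. The radius of a cluster is the largest distance from its center to a point assigned to it. Minimizing the largest radius is the $k$-center problem. Minimizing the sum of the radii also rewards keeping the other clusters tight, and the $L_p$ norms of the radii interpolate between these two objectives.

In the \capsum{} problem, a center at a point $y$ can serve at most $U_y$ points. The capacities are \emph{hard}, meaning that the centers must be distinct. We look for fixed-parameter tractable (FPT) approximation algorithms, which run in time $f(k)\poly(n)$. Inamdar and Varadarajan~\cite{IV} obtained ratio $28$ for uniform capacities. Bandyapadhyay, Lochet and Saurabh~\cite{BLS} obtained $4+\veps$ for uniform capacities and $15+\veps$ for general capacities.

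The main theorem of Jaiswal, Kumar and Yadav~\cite[Theorem~2]{JKY} lowers the general ratio to $4+\sqrt{13}+\veps\approx 7.61$. It holds for every $L_p$ norm, with expected running time $2^{O(k^3+k\log(k/\veps))}\poly(n)$. Filtser and Gadekar~\cite{FG} then reached $3+2\sqrt2+\veps\approx5.83$ for all monotone symmetric norms. For the sum of radii, Dai and Li~\cite{DL} recently obtained $5+\veps$, and Feng et al.~\cite{FLFHF} obtained $3$. Our contribution is a simpler proof of the theorem of~\cite{JKY}. We do not improve the best known ratios.

\subsection{Our Results and Techniques}

Suppose that we know the optimal radii. An optimal cluster $C_i^\star$ of radius $r_i$ can be hard to locate, because it may be hidden among the points of much wider clusters. It is easy, however, to find \emph{some} ball of radius $r_i$ with as many points, and as much capacity, as $C_i^\star$ needs. As in~\cite{BLS,JKY}, we would like to open this dense ball in place of $C_i^\star$. The clusters that lose points to it take the points of $C_i^\star$ in return. For this to work, those clusters must be able to reach $C_i^\star$, and different exchanges must not interfere.

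Jaiswal et al.~\cite{JKY} prevent interference by pruning points. Their algorithm keeps three families of balls under four invariants, moves indices between the families, and sometimes restarts. The proofs closest to ours, and the simplest we know, are those of Filtser and Gadekar~\cite{FG} and Dai and Li~\cite{DL}. They also delete points: temporarily while searching for a dense ball, and permanently once it is reserved for an exchange. A cluster that has lost points no longer guarantees that a dense ball exists. It must therefore be withdrawn from the search and given a center by a different method. In~\cite[Section~4]{DL}, this leads to three procedures, four classes of indices and four invariants.

We delete only \emph{candidate centers}. The density of a ball is always measured in the whole input, so every optimal center remains a witness that a dense ball exists. A single rule can therefore choose all $k$ centers. To keep exchanges apart, the search treats the balls already chosen exactly as it treats the optimal clusters. The algorithm reserves no points and classifies no indices. From one index to the next, it remembers only the centers it has chosen. We obtain the following result.

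\begin{theorem}\label{thm:main}
For every $p\ge1$ and $\veps\in(0,1]$, \capsum{} with non-uniform hard capacities and the $L_p$ objective has a deterministic $(3+2\sqrt2+\veps)$-approximation algorithm with running time $2^{O(k^2\log k+k\log(k/\veps))}\poly(n)$.
\end{theorem}

The case $p=1$ is the sum of radii. Since $3+2\sqrt2<4+\sqrt{13}$ and $k^2\log k=O(k^3)$, Theorem~\ref{thm:main} implies~\cite[Theorem~2]{JKY} in full.

Several ingredients are borrowed. Scoring a center by the minimum of its capacity and its density appears in~\cite{JKY}, as does the need to avoid the optimal centers of other clusters. From~\cite{FG} we take the processing in order of increasing radius, the search in which each rejection rules out an optimal cluster, the exchange with wider clusters, and the balancing that gives $3+2\sqrt2$. Dai and Li~\cite{DL} impose our condition (G3) on their donor facilities, and they too decide which exchanges to perform only after fixing the centers.

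For uniform capacities, \cite[Theorem~1]{JKY} gives the ratio $(1+\veps)(2^{2p-1}+1)^{1/p}$ in time $2^{O(k\log(k/\veps))}\poly(n)$. We keep the outline of that proof: sample from the large clusters, attach the small ones, and relieve overloaded centers with spare ones. There, the spare centers are found through an intermediate flow, a matching and Hall's theorem. We find them by the standard greedy covering argument. This gives the slightly better $L_p$ bound of~\cite{FG} within the running time of~\cite{JKY}.

\begin{theorem}\label{thm:uni}
For every $p\ge1$ and $\veps\in(0,1]$, \capsum{} with uniform hard capacities and the $L_p$ objective has a randomized algorithm that runs in time $2^{O(k\log(k/\veps))}\poly(n)$ and returns a $(1+\veps)(2\cdot3^{p-1}+1)^{1/p}$-approximation with probability at least $1-e^{-n}$. For the sum of radii, the ratio is $3(1+\veps)$.
\end{theorem}

The only outside result used in either proof is that integral maximum flows can be computed in polynomial time.

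\subsection{Preliminaries}

An instance consists of a metric space $(P,d)$ on $n$ points, an integer $k\le n$, and integer capacities $U_y\ge0$ for $y\in P$. A solution consists of distinct centers $c_1,\dots,c_k\in P$ and a partition of $P$ into clusters $C_1,\dots,C_k$ with $|C_i|\le U_{c_i}$. As in~\cite{JKY}, a center need not be assigned to itself. The radius of $C_i$ is $\max_{x\in C_i}d(c_i,x)$, or $0$ if $C_i$ is empty. The cost is the $L_p$ norm of the radii. We write $[k]=\{1,\dots,k\}$ and $B(y,r)=\{x\in P:d(x,y)\le r\}$. Two sets \emph{meet} if they have a common point.

Assume that the instance is feasible. Fix an optimal solution with centers $c_i^\star$, clusters $C_i^\star$ and radii $r_1^\star\le\dots\le r_k^\star$. To \emph{guess} means to try every option. Branches that cannot be completed are discarded, and the cheapest solution found is returned. We use two standard steps (see, e.g.,~\cite{BLS}).

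\paragraph{Guessing the radii.}
Guess $r_k^\star$ among the at most $n^2$ distances. For each $i$, guess the least multiple $r_i$ of $\veps r_k^\star/k$ that is at least $r_i^\star$. There are at most $n^2(k/\veps+2)^k$ possibilities in all. The correct one has $\|r-r^\star\|_p\le\|r-r^\star\|_1\le\veps r_k^\star\le\veps\|r^\star\|_p$. We may therefore assume that
\begin{equation}\label{eq:radii}
r_1\le\dots\le r_k,\qquad C_i^\star\subseteq B(c_i^\star,r_i)\ \text{ for all } i,\qquad \|r\|_p\le(1+\veps)\|r^\star\|_p .
\end{equation}

\paragraph{Assigning the points.}
Given at most $k$ distinct centers, each with a radius bound, one maximum flow computation finds a feasible assignment within these bounds if there is one. Each point supplies one unit, which it may send to any center whose ball contains it, and a center $y$ absorbs at most $U_y$ units. If there are fewer than $k$ centers, we add others with empty clusters.

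\subsection{Related Work}

Without capacities, Charikar and Panigrahy~\cite{CP} gave a polynomial-time $3.504$-approximation for the sum of radii, and Grandoni, Gupta and Yadav~\cite{GGY} gave an FPT $(1+\veps)$-approximation for every fixed $\veps>0$. With non-uniform capacities, Feng et al.~\cite{FLFHF} show that every constant ratio below $3$ is W[1]-hard to achieve. Their matching algorithm routes exchanges along chains of clusters and is considerably more involved than the one here. Jaiswal et al.~\cite{JKY} also prove a lower bound under the Exponential Time Hypothesis, which we do not revisit. The running time in Theorem~\ref{thm:main} equals that of~\cite{DL}. The arXiv version of~\cite{FG} states a better bound, with $k^2$ in place of $k^2\log k$.

Section~\ref{sec:nonuni} proves Theorem~\ref{thm:main}. Section~\ref{sec:uni}, which is independent of it, proves Theorem~\ref{thm:uni}.

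\section{Non-uniform Capacities}\label{sec:nonuni}

Let $\alpha=3+2\sqrt2$. Define the \emph{score} of a point $y$ for an index $i$ by
\[
s_i(y)=\min\{U_y,\ |B(y,r_i)|\}.
\]
Scores never change, and $s_i(c_i^\star)\ge|C_i^\star|$. Once a center $c_i$ has been chosen, we write $B_i=B(c_i,r_i)$.

\subsection{Algorithm Description}

For each index in turn, Algorithm~\ref{alg:main} looks at the candidate of highest score. It either accepts this candidate or cuts down the candidate set $G$ and tries again.

\medskip
\begin{algorithm}[H]
\caption{Non-uniform capacities, given radii $r_1\le\dots\le r_k$.}\label{alg:main}
\For{$i=1,\dots,k$}{
  $G\gets P\setminus\{c_1,\dots,c_{i-1}\}$.\;
  \For{at most $3k$ rounds}{
    Let $y\in G$ maximize $s_i$. Guess one of the following actions.\;
    \quad\textbf{Accept:} set $c_i\gets y$ and proceed to the next index.\;
    \quad\textbf{Cut 1:} $G\gets G\setminus\{y\}$.\;
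    \quad\textbf{Cut 2:} $G\gets G\setminus B(y,2r_i+2r_j)$, for some $j\in[k]$.\;
    \quad\textbf{Cut 3:} $G\gets G\cap B(c_j,r_i+r_j)$, for some $j<i$.\;
  }
}
Assign the points by maximum flow, with radius bound $\alpha r_i$ at $c_i$.\;
\end{algorithm}
\medskip

\noindent A branch is discarded if $G$ becomes empty, if some index accepts no candidate, or if no assignment exists. The centers are distinct by construction.

\subsection{Analysis}

We first say which candidates should be accepted. Given $c_1,\dots,c_{i-1}$, call a point $y$ \emph{good for $i$} if it satisfies the following conditions.
\begin{description}
\item[(G1)] For each $j>i$: $y\ne c_j^\star$.
\item[(G2)] For each set $X=C_j^\star$ with $j\in[k]$, and each set $X=B_j$ with $j<i$: if $B(y,r_i)$ meets $X$, then $d(y,c_i^\star)\le2r_i+2r_j$.
\item[(G3)] For each $j<i$: if $B_j$ meets $C_i^\star$, then $d(y,c_j)\le r_i+r_j$.
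\end{description}
These are $(k-i)+(k+i-1)+(i-1)<3k$ individual conditions. The next lemma shows that each can be enforced permanently by one cut.

\begin{lemma}\label{lem:search}
On some branch of Algorithm~\ref{alg:main}, every index $i$ accepts a center $c_i$ that is good for $i$ and has $s_i(c_i)\ge|C_i^\star|$.
\end{lemma}

\begin{proof}
Suppose that this holds for the indices before $i$. By (G1) for those indices, $c_i^\star$ belongs to $G$ initially. In each round, accept $y$ if it is good. Otherwise, pick a condition that $y$ violates and make the corresponding cut.
\begin{itemize}
\item If $y=c_j^\star$ with $j>i$, make Cut 1. It removes only $c_j^\star$, which differs from $c_i^\star$.
\item If $y$ violates (G2) for a set $X$ with index $j$, make Cut 2 with this $j$. It keeps $c_i^\star$, because $d(y,c_i^\star)>2r_i+2r_j$. It removes every $y'$ for which $B(y',r_i)$ meets $X$, because $X$ has diameter at most $2r_j$ and so $d(y,y')\le r_i+2r_j+r_i$.
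\item If $y$ violates (G3) for $j$, make Cut 3 with this $j$. It keeps $c_i^\star$, because $B_j$ meets $C_i^\star$ and so $d(c_i^\star,c_j)\le r_i+r_j$.
\end{itemize}
In each case $c_i^\star$ stays in $G$, and every point left in $G$ satisfies the condition we picked. Since $G$ only shrinks, no condition is picked twice. Hence a good point is accepted within $3k$ rounds. It has the highest score in a set containing $c_i^\star$, so its score is at least $|C_i^\star|$.\qed
\end{proof}

It remains to show that these centers can serve all the points.

\begin{lemma}\label{lem:swap}
For the centers of Lemma~\ref{lem:search}, there is a partition $C_1,\dots,C_k$ of $P$ with $|C_j|\le U_{c_j}$ and $C_j\subseteq B(c_j,\alpha r_j)$ for all $j$.
\end{lemma}

\begin{proof}
Call an index $i$ \emph{far} if $d(c_i,c_i^\star)>(2+2\sqrt2)r_i$, and \emph{near} otherwise. Let $i$ be far. If $B_i$ meets a set $X$ listed in (G2), with index $j$, then $(2+2\sqrt2)r_i<2r_i+2r_j$. Thus
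\begin{equation}\label{eq:wider}
r_j>\sqrt2\,r_i,\qquad\text{and in particular } j>i .
\end{equation}
So $B_i$ meets no earlier ball $B_j$.

Now suppose that $i$ is far and $B_i$ meets $C_j^\star$. Then $d(c_i,c_j^\star)\le r_i+r_j$. Since $j>i$, condition (G3) for $c_j$ gives $d(c_j,c_i)\le r_i+r_j$ as well. Hence $d(c_j,c_j^\star)\le2r_i+2r_j\le4r_j$, so $j$ is near. Moreover, by (G2) and~\eqref{eq:wider}, every $x\in C_i^\star$ satisfies
\begin{equation}\label{eq:reach}
\begin{aligned}
d(c_j,x)&\le d(c_j,c_i)+d(c_i,c_i^\star)+d(c_i^\star,x)\\
&\le(r_i+r_j)+(2r_i+2r_j)+r_i=3r_j+4r_i\le\alpha r_j .
\end{aligned}
\end{equation}

We have shown that all the sets $B_i$ and $C_i^\star$, as $i$ ranges over the far indices, are pairwise disjoint. For each far $i$, choose $D_i\subseteq B_i$ with $|D_i|=|C_i^\star|$, which is possible as $s_i(c_i)\ge|C_i^\star|$. Let $\pi$ be a permutation of $P$ that swaps $D_i$ with $C_i^\star$ for every far $i$ and fixes all other points. Set $C_j=\pi(C_j^\star)$ for $j\in[k]$. These sets partition $P$, and $|C_j|=|C_j^\star|\le s_j(c_j)\le U_{c_j}$.

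If $j$ is far, then $C_j=D_j\subseteq B(c_j,r_j)$. If $j$ is near, consider $z\in C_j^\star$. If $z$ lies in some $D_i$, then $B_i$ meets $C_j^\star$ and $\pi(z)\in C_i^\star$, so $d(c_j,\pi(z))\le\alpha r_j$ by~\eqref{eq:reach}. Otherwise $\pi(z)=z$, and $d(c_j,z)\le d(c_j,c_j^\star)+r_j\le\alpha r_j$.\qed
\end{proof}

By Lemmas~\ref{lem:search} and~\ref{lem:swap}, the flow computation succeeds on some branch. By~\eqref{eq:radii}, the resulting solution costs at most $\alpha\|r\|_p\le\alpha(1+\veps)\|r^\star\|_p$. A branch has at most $3k^2$ rounds, each with at most $2k+1$ options. Including the guess of the radii, the running time is
\[
(2k+1)^{3k^2}(k/\veps+2)^k\,\poly(n).
\]
Replacing $\veps$ by $\veps/6$ proves Theorem~\ref{thm:main}.

\section{Uniform Capacities}\label{sec:uni}

Let all capacities equal $U$, so that $U\ge n/k$ by feasibility. If $n<128k^5$, we solve the instance exactly by guessing the center and the radius of every cluster, which takes $n^{2k}=2^{O(k\log(2k))}$ flow computations. Assume from now on that $n\ge128k^5$.

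Call an index $j$ \emph{large} if $|C_j^\star|\ge n/(16k^3)$, and \emph{small} otherwise. Algorithm~\ref{alg:uni} samples a center for each large index and completes these centers to a cover of $P$. Each index $i$ left over is attached to a ball $f(i)$ of the cover. This frees a spare center, which can absorb the overload of that ball.

\medskip
\begin{algorithm}[H]
\caption{One trial for uniform capacities, given radii $r_1,\dots,r_k$.}\label{alg:uni}
For each $j\in[k]$ separately, pick $4k$ balls of radius $r_j$, each covering as many points as possible that the earlier ones missed. Let $W_j$ be the set of their centers.\;
Draw $c_1,\dots,c_k$ independently and uniformly from $P$. Guess $I\subseteq[k]$.\;
\While{some point $x$ lies outside $\bigcup_{j\in I}B(c_j,2r_j)$}{
  Guess $j\in[k]\setminus I$, set $c_j\gets x$, and add $j$ to $I$.\;
}
Guess a map $f:[k]\setminus I\to I$. For each $j$ in its image, guess $w_j\in W_j$.\;
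For $j\in I$, let $R_j=\max\{r_i:f(i)=j\}$, where $\max\emptyset=0$.\;
Open $c_j$ with radius $2r_j+R_j$ for each $j\in I$, and each $w_j$ with radius $r_j$.\;
Merge openings at the same point, keeping the largest radius. Assign the points by maximum flow.\;
\end{algorithm}
\medskip

\noindent The image of $f$ has size at most $k-|I|$, so at most $k$ centers are opened.

\subsection{Analysis}

We first show that the greedy lists contain suitable spare centers.

\begin{lemma}\label{lem:greedy}
If $|C_j^\star|\ge n/(2k)$, then some $w\in W_j$ has $|B(w,r_j)\cap C_j^\star|\ge n/(16k^2)$.
\end{lemma}

\begin{proof}
Otherwise, the $4k$ balls together cover fewer than $n/(4k)$ points of $C_j^\star$. Then $B(c_j^\star,r_j)$ offers more than $n/(4k)$ new points at every step. So the greedy balls cover more than $n$ points in total, which is impossible.\qed
\end{proof}

Let $W=\bigcup_jW_j$, and let $\mathcal E$ be the event that the sample $c_j$ lies in $C_j^\star\setminus W$ for every large $j$. For large $j$ we have $|C_j^\star|\ge8k^2\ge2|W|$, and so $|C_j^\star\setminus W|\ge n/(32k^3)$. Hence $\Pr[\mathcal E]\ge(32k^3)^{-k}$.

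\begin{lemma}\label{lem:feasible}
If $\mathcal E$ occurs, then some branch of Algorithm~\ref{alg:uni} finds an assignment.
\end{lemma}

\begin{proof}
Start with $I$ equal to the set of large indices. In the loop, guess the $j$ with $x\in C_j^\star$. Then every $j\in I$ has $c_j\in C_j^\star\subseteq B(c_j,2r_j)$. In particular, the guessed index is always new, and the centers $c_j$ with $j\in I$ are distinct. For $i\notin I$, let $f(i)$ be any $j\in I$ with $c_i^\star\in B(c_j,2r_j)$.

Let $S$ be the union of the clusters with small indices, so $|S|\le n/(16k^2)\le U$. For $j\in I$, put $A_j=\bigcup_{f(i)=j}C_i^\star\subseteq S$. Assign $C_j^\star\cup A_j$ to $c_j$, which respects the radius $2r_j+R_j$. If this overloads $c_j$, then $A_j\neq\emptyset$ and $|C_j^\star|>U-|S|\ge n/(2k)$. In that case, take $w_j$ from Lemma~\ref{lem:greedy} and move $|A_j|$ points of $C_j^\star\cap B(w_j,r_j)$ to it. The remaining $w_j$ are arbitrary and receive no points. Every $c_j$ now has load at most $U$.

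The openings $w_j$, together with the openings $c_j$ for small $j\in I$, have total load at most $|S|\le U$. By $\mathcal E$, only these openings can share a point. So all capacities are respected after merging.\qed
\end{proof}

We finally bound the cost. By convexity, $(2r_j+R_j)^p\le3^{p-1}(2r_j^p+R_j^p)$. Also $\sum_{j\in I}R_j^p\le\sum_{i\notin I}r_i^p$. The $p$-th power of the cost is therefore at most
\[
\sum_{j\in I}\bigl((2r_j+R_j)^p+r_j^p\bigr)\le(2\cdot3^{p-1}+1)\sum_{j\in[k]}r_j^p .
\]
A trial has at most $2^k\cdot k^k\cdot k^k\cdot(4k)^k$ branches. We run $n(32k^3)^k$ independent trials for each guess of the radii. For the correct guess, $\mathcal E$ occurs in some trial with probability at least $1-e^{-n}$. Lemma~\ref{lem:feasible} and~\eqref{eq:radii} now give Theorem~\ref{thm:uni}.

\end{document}
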